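# Servers That Clone and Merge: A Tight Θ(log k) Bound in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *dynamic servers* of Charikar, Halperin, and Motwani differ from those of the $k$-server problem in two ways: they can be cloned and merged, and their number is controlled by a rent. We ask what the first feature does by itself. We allow cloning and merging, but limit both the online algorithm and the offline solution to $k$ servers. The randomized competitive ratio against an oblivious adversary is then $\Theta(\log k)$ in every metric space with more than $k$ points. This is the statement of the randomized $k$-server conjecture, which is false for ordinary servers. The upper bound persists when rent is charged as well. It is obtained through the minimax theorem, and we make no claim about running time. It is essential that a server can be removed only by merging: if deletion is free, every randomized algorithm has ratio $\Omega(k)$ on the real line.

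## 1 Introduction

We study *dynamic servers with a capacity*, a problem lying between the $k$-server problem [11] and the dynamic servers problem of Charikar, Halperin, and Motwani [6].

In the $k$-server problem, $k$ servers move in a metric space to visit requests that arrive online. The randomized $k$-server conjecture asserted that the competitive ratio is $\Theta(\log k)$ in every space with more than $k$ points. Bubeck, Coester, and Rabani [4] refuted it with spaces of ratio $\Omega(\log^2 k)$, and a recent preprint [12] gives a matching upper bound. Dynamic servers can also be cloned, and two of them at the same point can be merged. Their number is unrestricted, but each pays rent. For this model, [6] gives a deterministic $O(\min\{\log n,\log\rho\})$-competitive algorithm, where $n$ is the number of requests and $\rho$ is the ratio of the largest to the smallest distance.

What happens if we keep cloning and merging but restore the limit of $k$ servers? Results for ordinary servers do not answer this, because cloning also helps the adversary. It can spread $k$ servers along a unit segment at cost 1 instead of about $k/2$. The problem contains paging, and it also contains the online Steiner tree problem on $k$ terminals. Each costs a factor of $\log k$, and one might expect the factors to multiply. We show that they do not.

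Section 2 defines the model, and Section 3 reduces the upper bound to inputs drawn from a known distribution. In Section 4 we prove a geometric fact about offline solutions that removes all dependence on the number of distance scales. In Section 5 we show that, in every metric space, there is a randomized algorithm with at most $k$ servers whose expected cost is $O(\log k)\,X+2Y$. Here $X$ and $Y$ are the movement and rental costs of any offline solution with at most $k$ servers. Section 6 gives a lower bound of $\Omega(\log k)$, without rent, in every space with more than $k$ points. Section 7 shows that free deletion raises the ratio to $\Omega(k)$ on the real line.

We leave open the deterministic ratio, the existence of an efficient algorithm, and the exact ratio with free deletion.

**Motivation and Applications.**

In the applications described in [6], a server is a replica of a file or a breakpoint in a data structure for a kinematic chain. A fixed budget of replicas or of memory is a natural constraint in both. The two kinds of application lead in [6] to two models, with free and with paid deletion. Under a capacity, the models are exponentially far apart, and paid deletion is the easier one.

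**Previous Work.**

Dynamic servers on the line with free deletion and no capacity were studied by Berman and Coulston [3] and by Kantor and Kutten [8], who obtained the tight deterministic ratio $\Theta(\sqrt{\log n})$. Distributed paging [2] has replication and capacities, but the capacities belong to the nodes. We have not found our model in the literature.

Several of our tools are borrowed. Kesselheim, Molinaro, Patton, and Singla [9] design online algorithms by applying the minimax theorem and tracking the posterior of the offline optimum, with weighted paging among their applications. We follow that plan. The logarithmic potential with a shift of order $1/k$ and the rounding by weight classes are adapted from Bansal, Buchbinder, and Naor [1]. We also use hierarchies of nets as in [10], the matching of nearby centers from $k$-median rounding [5], and edge swaps in Steiner trees as in Imase and Waxman [7].

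## 2 Dynamic Servers with a Capacity

Let $\mathcal M$ be a metric space and let $k\ge2$. Initially there is one server, at a point $p_0$ that we count as a request made at time 0. A server can be *moved*, at a cost equal to the distance. It can be *cloned* in place, and two servers at the same point can be *merged*, both at no cost. There may never be more than $k$ servers.

The input is a sequence of steps $t=1,\dots,n$ of three kinds.

- A *request step* names a point $p_t$ and must end with a server there.
- At the end of a *rent step*, each server costs 1.
- An *idle step* requires nothing.

Following each batch of requests by a rent step gives the model of [6] with a capacity. Inputs without rent steps give the $k$-server problem with cloning and merging. The adversary is oblivious, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We describe changes of configuration by *links*, which are pairs of points. The length of a link is the distance between its points.

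**LEMMA 2.1.** *Let $A,A'$ be nonempty sets of at most $k$ points. Suppose that links of total length $c$ connect every point of $A\setminus A'$ to $A'$ and every point of $A'\setminus A$ to $A$. Then $A$ can be changed into $A'$ at cost at most $2c$ within the capacity.*

*Proof.* In each component of the links, merge the servers into one along a spanning tree. When all components are done, spread each survivor by cloning along the subtree that leads to the points of $A'$. □

## 3 The Distributional Formulation

**LEMMA 3.1.** *Fix $c$. Suppose that for every finitely supported distribution on pairs (input, offline solution) and every $\eta>0$, some randomized online algorithm moves only between points already requested and has expected cost at most $\mathbb E[cX+2Y]+\eta$. Then a single randomized online algorithm has expected cost at most $cX+2Y$ for every input and every offline solution.*

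*Proof.* We may assume that each change of configuration is made in the cheapest way among the requested points. An input then has finitely many possible sequences of responses. A randomized algorithm assigns to each input a distribution on these sequences, consistently on prefixes. The algorithms therefore form a compact convex subset of a product of simplices, and the expected cost on a given input is continuous and linear.

By the minimax theorem, any finite set of the required inequalities can be met simultaneously. By compactness, all of them can. □

We now fix such a distribution and pad its inputs with idle steps to a common length $n$. Let $\mathcal F_t$ be the information in the first $t$ steps of the input. Let $O_t$ be the set of offline positions at the end of step $t$.

Only finitely many points occur. We embed them isometrically in a finite-dimensional $\ell_\infty$ space, where the offline servers move along segments, one at a time. The moves of step $t$ take place in the time interval $(t-1,t)$. A *trajectory* follows a server forward in time, choosing either copy at a cloning and continuing through mergers. Trajectories never end, because deletion is not free.

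In an extra step $n+1$, the offline solution merges all its servers and moves the last one a distance $20X$ in a straight line. It is then at least 19 times as far from every request as any two requests are from each other. This multiplies $X$ by at most 22, and from now on $X$ includes the extra step.

## 4 The Offline Solution

Let $\Lambda=10^9$. A *witness* is a triple $(z,s,[t_1,t_2])$, with $s$ a power of ten, that satisfies two conditions.

1. At time $t_1$, one server is within $s$ of $z$, and another is at a distance between $8s$ and $2\Lambda s$ from $z$.
2. At the later time $t_2$, no server is within $2s$ of $z$.

The second server matters. Without it, one server moving along a line would supply witnesses of total size $\Omega(X)$ for every small $s$.

**THEOREM 4.1.** *Consider a solution with at most $k$ servers and movement cost $X$, and a finite family of witnesses. Suppose that any two with the same $s$, whose intervals share more than a point, have centers more than $4s$ apart. Then the sum of the values $s$ is $O(X\log k)$.*

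*Proof.* We maintain a tree $T$ in the ambient space. Its leaves are the servers, and its other vertices have degree 3. It changes by moving a vertex, inserting or contracting an edge of length zero, adding an edge, or deleting a longest edge of a cycle. Moving a vertex a distance $\eta$ does *work* $\eta$ on each incident edge. Adding or deleting an edge does work equal to its length. There will never be more than $2k$ vertices or $2k$ edges.

A server carries its leaf with it, and a cloning inserts edges of length zero. Suppose the longest edge on the path between leaves $u$ and $v$ has length $\ell\ge2d(u,v)$. To *relink* $u$ and $v$, split each into a leaf and an inner vertex at the same point, join the two inner vertices, and delete that longest edge. Each end of the deleted edge now has degree 2 and an incident edge of length at most $\ell$. Move it along its shorter edge and contract that edge. A relinking does $O(\ell)$ work and shortens $T$ by at least $\ell/2$.

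When two servers merge, we relink them. They are then joined by edges of length zero, and we contract one of them away. Only server moves lengthen $T$, so the total work is $O(X)$ however many relinkings we perform.

At time $t_1$ of a witness, let $u$ and $v$ be its two servers, so that $d(u,v)\le3\Lambda s$. If their path has an edge of length at least $6\Lambda s$, relink them. Such witnesses have total size $O(X)$.

For any other witness, call the distance of a point from $z$ its *radius*, and let $D$ be the closed ball of radius $2s$. Follow a trajectory from $u$, still called $u$, until its radius first equals $3s/2$. Put $\theta=s/(100k^2)$. Work done during this period is *relevant* if the edge has an end in $D$ and has length between $\theta$ and $7\Lambda s$. Any piece of work is relevant for $O(\log k)$ values of $s$, and for at most two witnesses with each value. So it suffices to show that the relevant work is at least $s/20$. Assume it is less.

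The lengths in $[6\Lambda s,7\Lambda s]$ taken by edges while they have an end in $D$ then form a set of measure less than $s/20$. Choose $\Theta$ in this interval and outside this set. Call an edge *light* if it is shorter than $\Theta$. Let $Z$ be the set of vertices joined to $u$ by light edges. Initially $v\in Z$.

*The set $Z$ always has a vertex of radius at least $3s/2$.* Deleting a longest edge of a cycle does not change $Z$. A light edge can cease to be light only when both its ends are outside $D$, and if they were in $Z$, one of them remains there. So the largest radius in $Z$, truncated at $2s$, has no downward jumps.

Suppose it falls below $3s/2$. At the last earlier moment when it equals $2s$, take a light path from $u$ to the first vertex of radius at least $2s$. From then on $Z$ lies in $D$, so these edges remain light and in $Z$ as long as they exist. For each of them, consider the measure of the part of $[3s/2,2s]$ lying between the radii of its ends. These measures start with sum at least $s/2$, and all fall to zero. While one exceeds $\theta$, any decrease in it requires as much relevant work. The relevant work is thus at least $s/2-2k\theta>s/20$, a contradiction.

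*Moving $u$ outwards requires relevant work.* The radii of the vertices at the start of the period cut $(s,3s/2)$ into at most $3k$ open intervals $J$. Let $\mathrm{depth}_J(p)$ be the distance from the radius of $p$ to the complement of $J$. Define
$$\varphi_J=\sum_{e\text{ light}}\ \sum_{p\text{ an end of }e}\min\{(|e|-\theta)^+,\ \mathrm{depth}_J(p)\}.$$
Initially every $\varphi_J$ is zero. Only relevant work changes these quantities, and work $\eta$ changes them by at most $2\eta$ in total.

When the radius of $u$ is the midpoint of $J$, there is a light path from $u$ to a vertex of depth zero. Along each edge, the depth drops by at most the length of the edge and by at most the depth of its first end. Hence $\varphi_J\ge|J|/2-2k\theta$ at that moment. Summing over $J$, twice the relevant work is at least $s/4-6k^2\theta=0.19s$. This contradicts our assumption. □

## 5 The Online Problem

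**THEOREM 5.1.** *For every metric space and every $k\ge2$, there is a randomized online algorithm with at most $k$ servers whose expected cost is at most $O(\log k)\,X+2Y$. This holds for every input and every offline solution with at most $k$ servers, movement cost $X$, and rental cost $Y$.*

By Lemma 3.1, we may work with the fixed distribution. Our algorithm, Algorithm Cells, has three parts. It first maintains, at each scale, a net of requests near which the offline solution probably still has a server. From the nets it derives at most $2k$ disjoint balls, called cells, each with a position for one server. Finally it leaves enough cells vacant to meet the capacity.

The first two parts lose a factor of $\log k$ through Theorem 4.1. The third loses $\log k$ as in paging. The losses add because the offline movement charged by the third part lies in disjoint shells.

### 5.1 Leaders

Put $\varepsilon=1/32$ and $\lambda=1000$, so that $\Lambda=\lambda^3$. The *scales* are the powers of $\lambda$ from $r_{\min}$ to $r_{\max}$. We take $r_{\max}$ to be at least $\lambda$ times the largest distance among our finitely many points, and $r_{\min}$ less than $1/\lambda$ times the smallest. We omit additive terms $O(nr_{\min})$, which can be made smaller than the $\eta$ of Lemma 3.1.

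Write $\pi_t(x,\beta)=\Pr[d(x,O_t)>\beta\mid\mathcal F_t]$. A request $q$ made at time $i$ is *$\beta$-good* at time $t\ge i$ if $\pi_\tau(q,\beta)\le\varepsilon$ for all $\tau\in[i,t]$. Every request is 0-good when it is made.

For each scale $r$ we maintain a set of *leaders*. At each time $t=0,\dots,n$ we do the following.

1. Remove every leader that is not $10r$-good.
2. While some $r$-good request is more than $100r$ from every current leader of scale $r$, promote it to a leader of scale $r$.

All leaders are removed at time $n+1$. A request counts as a different leader at each scale.

A leader is *in office* from its promotion until its removal. Its *span* is the interval from the time it was requested to its removal. It is *active* at the integer times of its span before removal, and is then $10r$-good. An active leader that has not yet been promoted is *waiting*, and is then $r$-good.

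A leader of scale $r$ in office is a *leaf* if no leader of scale $r/\lambda$ in office is within $20r$ of it. After a request step there is a leaf of scale $r_{\min}$ at $p_t$. The only leader of scale $r_{\max}$ is $p_0$, and it is never a leaf.

A request $x$ has an *$s$-companion* at time $t$ if $x$ is $s$-good and some request $q$ with $d(x,q)\le\Lambda s$ is $(d(x,q)-8s)$-good. A leader of scale $r$ is *paired* if it ever has an $r$-companion or a $10r$-companion.

**LEMMA 5.1.**

(a) *The leaders of scale $r$ in office are more than $100r$ apart. Every $r$-good request, and in particular every finer leader in office, is within $100r$ of one of them.*

(b) *Every leader of scale $r$ in office has a leaf of scale at most $r$ within $21r$. A leaf of scale $r$ has no other leader of scale at most $r$ in office within $19r$.*

(c) *Two leaders of scale $r$ within $9r$ of each other have disjoint spans.*

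(d) *Among active leaders of scale $r$ that are pairwise within $100r$, at most one is in office. If two or more are waiting, each waiting one has an $r$-companion.*

(e) *An active leader of scale $r$ is paired if some $\beta$-good request lies at a distance between $\beta+80r$ and $10\Lambda r$ from it. In particular, it is paired if within $10\Lambda r$ there is an active leader of scale $r$ at distance at least $90r$, or one of scale $\lambda r$ at distance at least $11\lambda r$.*

*Proof.* Parts (a) and (e) follow from the definitions. For (b), repeatedly pass to a leader of the next finer scale within 20 times the current scale. The second statement of (b) follows from (a).

For (c), the two leaders $x,x'$ are never in office together. Say $x$ is removed at time $t$ and $x'$ is promoted afterwards. Then $\pi_t(x',r)\ge\pi_t(x,10r)>\varepsilon$. Since $x'$ is $r$-good when promoted, it was requested after $t$.

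For (d), two waiting leaders are $r$-good, and by (c) they are more than $9r$ apart. □

**LEMMA 5.2.** *The expected sum of the scales of the paired leaders is $O(\log k)\,\mathbb EX$.*

*Proof.* For each $s$ of the form $r$ or $10r$, with $r$ a scale, we maintain a set of *$s$-markers*. At time $t\le n$, a marker at $z$ expires if $\pi_t(z,2s)>1/2$. Then, while some request has an $s$-companion and no live $s$-marker within $4s$, we create a marker at that request. All markers expire at time $n+1$. The live $s$-markers have disjoint balls of radius $2s$, each occupied with conditional probability at least $1/2$. So at most $2k$ of them are live at once.

When a marker is created, the first condition for a witness holds with conditional probability at least $1-2\varepsilon$. When it expires, the second holds with conditional probability at least $1/2$. Thus, given its creation, a marker with its lifetime is a witness with probability at least $1/4$. By Theorem 4.1, the sum $S$ of the values $s$ over all markers satisfies $\mathbb ES=O(\log k)\,\mathbb EX$.

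Consider a paired leader $x$ of scale $r$. Take the smaller $s\in\{r,10r\}$ for which it ever has an $s$-companion. Assign $x$ to an $s$-marker within $4s$ that is live at the first such time.

At most two leaders assigned to one marker are active at any one time. For $s=r$ this follows from Lemma 5.1(c). For $s=10r$ it follows from Lemma 5.1(d) and the choice of $s$. Call $x$ *interior* if its span lies within the lifetime of its marker. Any other assigned leader is active when the marker is created or when it expires. These have total scale at most $4S$.

Whether $x$ is interior is known when it is removed. At that time, with conditional probability at least $\varepsilon$, no offline server is within $10r$ of it. If so, we say that $x$ *escapes*. It suffices to bound the total scale of the escaping interior leaders, and we do this for every outcome.

Let $L$ be the least integer with $\lambda^L\ge1000k$. Divide these leaders into $2L$ classes according to $s/r$ and to $\log_\lambda r$ modulo $L$. Fix a class, and consider only its leaders and their markers. The *domain* of an $s$-marker is the product of its ball of radius $8s$ with its lifetime. The domain of a leader $x$ is the product of its ball of radius $4r$ with its span, and lies in the domain of its marker. Leaders of equal scale have disjoint domains by Lemma 5.1(c).

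Follow a trajectory from the server that served $x$. For $\beta\in[0,3r]$, let $\gamma(\beta)$ be the point of space-time at which it first reaches distance $\beta$ from $x$. Call a marker *finer* if it is assigned to a leader of the class with scale less than $r$. The domain of a finer $s'$-marker contains $\gamma(\beta)$ for a set of $\beta$ of measure at most $16s'$.

Discard the values $\beta$ covered by finer markers that are live at either end of the span of $x$. There are at most $4k$ such markers for each $s'$, and the possible values of $s'$ sum to at most $11r/(1000k)$. So we discard measure at most $r$.

For each remaining $\beta$, charge a marker of largest $s'$ among the finer markers whose domains contain $\gamma(\beta)$. If there is none, charge the offline movement at $\gamma(\beta)$.

A charged marker has its domain inside that of $x$, and hence inside that of the marker of $x$. So no other leader of the same or a coarser scale charges it. Likewise, no movement is charged twice, because the path of a finer leader lies in the domain of a finer marker. Thus twice the total scale of the class is at most $X$ plus 16 times the sum of $s$ over its markers. Summing over the classes gives $O(X\log k+S)$. □

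A leader of scale $r$ is *lost* if it is removed in a step $t\le n$ that ends with no leader of scale $r$ in office within $300r$ of it. A *leaf period* is a maximal interval of times during which a given leader is a leaf. Let $W$ be the sum of the scales of all paired leaders, all lost leaders, and all leaf periods.

**LEMMA 5.3.** $\mathbb EW=O(\log k)\,\mathbb EX$.

*Proof.* The scale $r_{\min}$ contributes $O(nr_{\min})$, so we consider the others.

*Lost leaders.* Let $x$, of scale $r$, be unpaired and lost at time $t$. By Lemma 5.1(a), no request within $200r$ of $x$ is $r$-good at time $t$. We note the following consequence.

(∗) No other leader of scale $r$ within $200r$ of $x$ is requested before $t$ and removed at time $t$ or later.

Indeed, such a leader cannot be promoted at time $t$ or later. It would be in office together with $x$ at time $t-1$, and $x$ would be paired.

Let $q$ be the latest request up to time $t$ within $200r$ of $x$, made at time $i<t$. Since $x$ is active at time $i$ and unpaired, $d(x,q)<80r$.

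Suppose first that at time $i$ some $(r/\lambda)$-good request is at a distance between $r/4$ and $2r$ from $q$. At that time a leader $x'$ of scale $r/\lambda$ is in office within $r/10$ of $q$, and it is paired by Lemma 5.1(e). Charge $x$ to $x'$. As $x'$ is $r$-good while in office, it is removed by time $t$. By (∗), it is charged only once.

Otherwise, charge $x$ to the pair $(q,r)$, which again is charged only once by (∗). This pair is *abandoned*, by which we mean that, for some $t'$:

- $q$ ceases to be $r$-good at time $t'$;
- no request in $(i,t']$ is within $100r$ of $q$;
- at time $i$, no $(r/\lambda)$-good request is at a distance between $r/4$ and $2r$ from $q$.

Abandonment is determined by $\mathcal F_{t'}$. Given it, with probability at least $\varepsilon$ no offline server is within $r$ of $q$ at time $t'$. In that case a trajectory from $q$ crosses the shell between radii $r/2$ and $r$ during $(i,t')$.

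These crossings are disjoint. Suppose those of $(q,r)$ and $(q',r')$ share some movement, with $r'\le r$. If $r'=r$, the later of the two requests violates the second condition for the earlier one. If $r'<r$, then $r/4\le d(q,q')\le2r$. So $q'$ is not later than $q$, and it is $r'$-good at time $i$, against the third condition. Hence the abandoned pairs have expected total scale at most $(2/\varepsilon)\,\mathbb EX$.

*Leaf periods.* Let $z$, of scale $R=\lambda r$, begin a leaf period at time $t$. When $z$ was requested, a leader of scale $r$ was in office within $100r$ of it. Let $\tau<t$ be the last time at which a leader $x$ of scale $r$ is in office within $20R$ of $z$. Then $z$ is active at time $\tau$, and $x$ is removed at time $\tau+1$. If $d(x,z)\ge11R$, then $x$ is paired. Otherwise $x$ is lost. Charge the period to $x$.

Different periods of $z$ give different times $\tau$. The leaders that charge $x$ are all active at time $\tau$ and pairwise within $40R$. By Lemma 5.1(d), either there are at most two of them, or all but at most one are waiting and paired. In the second case, the waiting leaders are charging for their first leaf period, and we charge those leaders themselves instead. Lemma 5.2 completes the proof. □

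### 5.2 Cells

At a given time, the following closed balls are *clear* and have scale $R$:

- the ball of radius $m=15R$ about a leaf of scale $R$ (a *small* ball);
- the ball of radius $m=30R$ about a leader of scale $R>r_{\min}$ in office, provided no leader of scale $R/\lambda$ in office is at a distance between $26R$ and $34R$ from it (a *large* ball).

The *wall* of such a ball is the open shell between radii $m$ and $m+R$.

**LEMMA 5.4.**

(a) *A clear ball contains a leaf, and no leaf is at a distance between $m$ and $m+2R$ from its center.*

(b) *Two clear balls, taken with their walls, are disjoint unless one lies inside the other ball. Their walls are always disjoint.*

(c) *Every leaf $a$ is the only leaf in some clear ball with the following properties. If there are no other leaves, its scale is $r_{\max}$. Otherwise its scale $R$ is less than $r_{\max}$, another leaf is within $2\lambda^2R$ of its center, and the center is paired if the ball is large.*

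*Proof.* By Lemma 5.1(a,b), no finer leader in office is at a distance between $m-3R$ and $m+3R$ from the center. Other leaders of scale $R$ in office are more than $100R$ away, and coarser leaves are more than $19\lambda R$ away. A finer clear ball with its wall has radius less than $R$. Parts (a) and (b) follow.

For (c), let $w$ be the distance from $a$ to the nearest other leaf, possibly infinite. Let $R$ be the largest scale that is at most $w/\lambda$. If $w$ is finite, then $w<\lambda^2R$. If the scale of $a$ is at least $R$, take the small ball of $a$.

Otherwise, let $z$ be a leader of scale $R$ in office within $100R$ of $a$. The leaf within $21R$ of $z$ must be $a$. Every leader of scale $R/\lambda$ in office within $34R$ of $z$ has a leaf within $R$, which must also be $a$. Such leaders are therefore within $22R$ of $z$, and the large ball about $z$ is clear. It contains no other leaf.

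If $w$ is finite, the nearest other leaf has scale at most $w/19$ and is $(10w/19)$-good. Its distance from $z$ is between $w-21R$ and $2\lambda^2R$. Since $w\ge1000R$, Lemma 5.1(e) shows that $z$ is paired. □

Algorithm Cells maintains a set of clear balls, the *cells*, each with a fixed point called its *post*. After updating the leaders at time $t$, it closes every cell for which one of the following holds.

- (C1) The request $p_t$ lies in the cell.
- (C2) The ball is no longer clear.
- (C3) Its scale $R$ is less than $r_{\max}$, and no leaf outside it is within $5\lambda^2R$ of its center.

Then, for each leaf not in a surviving cell, it opens the ball of Lemma 5.4(c) as a cell, with that leaf as its post. A reopened ball counts as a new cell.

By Lemma 5.4, the cells with their walls are disjoint, and the cells contain all the leaves. By (C1), each request is the post of a new cell. Put $\Gamma=400\lambda^2$.

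**LEMMA 5.5.** *A leaf of scale $r$ is within $O(r)$ of the post of its cell. Consequently, every leader of scale $r$ in office has a post within $O(r)$. The post of a cell of scale $R<r_{\max}$ has another post within $\Gamma R$.*

*Proof.* Let the leaf $x$ lie in a cell of scale $R$. The first claim is trivial if $R\le\lambda^2r$, so assume otherwise. By (C1), $x$ had been requested by the time the cell was opened, and it was then $\lambda r$-good. By Lemma 5.1(a,b), some leaf was then within $121\lambda r\le R$ of $x$. By Lemma 5.4(a), this leaf was in the cell, so it is the post.

For the last claim, some leaf outside the cell is within $5\lambda^2R$ of its center. The cell of that leaf has scale at most $5\lambda^2R$, because its wall separates the leaf from this center. Its diameter is at most $300\lambda^2R$. □

**LEMMA 5.6.** *For each step $t$, there are links between requested points that connect the post of every cell closed in the step to a post of time $t$, and the post of every new cell to a post of time $t-1$. Their total length over all steps is $O(W)$.*

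*Proof.* Link the post of each closed cell to all the leaves it contained at time $t-1$. The leaf at the post costs nothing. Every other leaf began its period while this cell was open, and we charge that period, using Lemma 5.5.

If such a leaf $x$ is still a leaf, it is now a post. Otherwise its period has ended. Starting from $x$, as long as the current leader is lost in this step, link it to a leader of the next coarser scale that was in office at time $t-1$ and lies within 100 times that scale. Use the same link whenever the same leader is reached. The first leader that is not lost has, by Lemma 5.5, a post of time $t$ within a constant multiple of its scale. Link it to that post. These links are paid for by the lost leaders and the ended periods.

Now let $x$, a leaf of scale $r$, be the post of a new cell. If it was a leaf at time $t-1$, it is already linked. Otherwise it begins a leaf period. If it was requested before $t$, then at time $t-1$ a leader of scale $r$ was in office within $100r$ of it. An old post is then within $O(r)$, and we charge the period.

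It remains to link $p_t$. Let $r$ be the largest scale at which no leader in office at time $t-1$ is within $300r$ of $p_t$. If there is no such scale, the link costs $O(r_{\min})$. Otherwise, some leader $z$ of scale $R=\lambda r$ in office at time $t-1$ is within $300R$, so an old post is within $O(r)$. No earlier $r$-good request is within $100r$ of $p_t$, by Lemma 5.1(a). Hence $p_t$ becomes a leader of scale $r$. If it is paired, we charge it.

If it is unpaired, no other leader of scale $r$ in office at time $t$ is within $10\Lambda r$ of it. There are two cases.

- If $z$ was not a leaf at time $t-1$, it had a leader of scale $r$ within $20R$. That leader is more than $300r$ and at most $320R$ from $p_t$, so it is lost in this step. We charge it.
- If $z$ was a leaf, its period ends in this step. Otherwise $d(z,p_t)>20R$, and $p_t$ would be paired. We charge that period.

Each object is charged a bounded number of times. □

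### 5.3 Vacant Cells

Put $\delta=1/(32k)$. For a ball with center $z$, radius $m$, and scale $R$, define
$$G(O)=\min\{1,\ (d(z,O)-m)^+/R\},\qquad h_t=\delta+\mathbb E[G(O_t)\mid\mathcal F_t].$$
While the ball is clear, its center is $10R$-good, so $h_t\le\delta+\varepsilon\le1/16$.

A *watch* on a ball starts when it is first opened as a cell during a maximal period of being clear. It lasts to the end of that period. During a watch we keep an estimate $\hat h$. It starts at $h_t$ and is reset to $h_t$ whenever $h_t\notin(\hat h/2,2\hat h)$. Put
$$y=4(\hat h-2\delta)^+.$$
Then $y\le1/4$ and $y\ge2(h_t-\delta)-6\delta$. Also $y=0$ whenever $h_t=\delta$. This is the case when $p_t$ lies in the ball, and it is always the case at scale $r_{\max}$, which we can therefore ignore.

For a cell $c$, let $y_c$ equal the value $y$ of its ball while the cell is open, and zero before and after. This will be the probability that the cell is vacant. We regard all cells as closed at time $n+1$. Let $U$ be the sum, over all cells, of the scale times the total variation of $y_c$.

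**LEMMA 5.7.** *The number $N$ of cells at time $t$ is at most $2\,\mathbb E[\,|O_t|\mid\mathcal F_t]$, and $\sum_cy_c\ge N-k$. Moreover, $\mathbb EU=O(\log k)\,\mathbb EX$.*

*Proof.* We have $G(O_t)=1$ unless an offline server lies in the cell or its wall. By disjointness,
$$\varepsilon N\ \ge\ \sum_c(h_t-\delta)\ \ge\ N-\mathbb E[\,|O_t|\mid\mathcal F_t].$$
This gives the bound on $N$. If $N>k$, it also gives $\sum_cy_c\ge2(N-k)-12k\delta\ge N-k$.

*The watches have total scale $O(W)$.* A watch on a small ball lies in a leaf period. The first watch on a large ball is charged to its paired center. Any later period of being clear begins with the removal of a leader of scale $R/\lambda$ at a distance between $26R$ and $34R$ from the center. That leader is paired, and only one leader of scale $R$ in office is that close to it.

*Variation during watches.* Give each watch the nonnegative potential $R(\hat h-h_t\ln\hat h)$, which starts at a value of at most $R$. A reset lowers it by
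$$R\big(\hat h-h_t-h_t\ln(\hat h/h_t)\big)\ \ge\ R\,|\hat h-h_t|/4,$$
because $x-1-\ln x\ge|x-1|/4$ for $x\notin(1/2,2)$.

Replacing $h_{t-1}$ by $h_t$ changes the potential, in expectation given $\mathcal F_{t-1}$, by
$$R\ln(1/\hat h)\ \mathbb E[G(O_t)-G(O_{t-1})\mid\mathcal F_{t-1}].$$
Follow a trajectory from the server of $O_{t-1}$ nearest to $z$. This shows that $R\,(G(O_t)-G(O_{t-1}))$ is at most the offline movement inside the wall during step $t$. The walls of the balls watched at time $t-1$ are disjoint, and $\hat h\ge\delta$. So the expected variation of $y$ over all watches, weighted by scale, is $O(\mathbb EW+\log k\cdot\mathbb EX)$.

*Jumps when cells open and close.* The first opening in a watch, and a closing at its end, contribute $O(R)$ per watch. If a cell closes by (C1) while its ball stays clear, then $y=0$ at that time. This closing and the next opening are then covered by the variation during the watch.

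It remains to show that the cells closed by (C3) while still clear have total scale $O(W)$. This pays for those closings and for the next openings.

Let such a cell have center $z$ and scale $R$. When it was opened, a leaf $b$ was at a distance between $m+2R$ and $2\lambda^2R$ from $z$. If $b$ has scale at least $R/\lambda$, charge its leaf period, which has ended by the time the cell closes. Otherwise, at the opening, a leader $x$ of scale $R/\lambda$ was in office within $R/10$ of $b$. It is paired by Lemma 5.1(e). It has been removed by the closing, since otherwise a leaf within $R$ of $b$ would contradict (C3). Charge $x$.

Suppose two cells of scale $R$ charge the same object. Both were open just before that object ended, and their centers are within $4\lambda^2R+R$ of each other. When the first of them closes, the other ball is clear and contains a leaf. This contradicts (C3). So each object is charged at most once per scale, at scales at most $\lambda$ times its own. These charges form a geometric sum. Lemma 5.3 completes the proof. □

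Call two cells *adjacent* if their posts are within $\Gamma$ times the smaller of their scales. Distinct posts are at least the larger scale apart, so adjacent cells have scales within a factor $\Gamma$. We maintain a maximal matching of adjacent cells, keeping each match until one of its members closes.

**LEMMA 5.8.** *One can maintain online a random set $H_t$ of cells with the following properties. Each cell $c$ belongs to it with probability $y_c$. It has at least $\lfloor\sum_cy_c\rfloor$ members, and never contains both cells of a match. The total scale of the cells in $H_{t-1}\triangle H_t$, summed over $t$, has expectation $O(U)$ for each input.*

*Proof.* Draw $\omega$ uniformly from $[0,1)$. A *unit* is an unmatched cell or a match. In a match, the cell with smaller $y_c$ when the match is formed is the *guest*. The *class* of a unit is the scale of its cell that is not a guest.

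Each unit holds a finite union of half-open intervals in $[0,1)$. This set is divided among its cells, with measure $y_c$ for cell $c$. Let $H_t$ consist of the cells whose parts contain $\omega$.

Let $Q_R$ be the sum of $y_c$ over the units of class at least $R$. We maintain that each $\omega$ lies in exactly
$$n_R(\omega)=\lfloor Q_R+\omega\rfloor-\lfloor Q_{\lambda R}+\omega\rfloor$$
units of class $R$. This gives the required size. The function $n_R$ takes at most two values, and they are consecutive.

Suppose one $y_c$ changes by $\eta$, in a unit of class $R_0$. Adjust the set of that unit by measure $|\eta|$. In each class $R\le R_0$, the actual count now has the same integral as the new $n_R$ and differs from it by at most $3|\eta|$ in $L^1$. Higher classes are unaffected.

If the count is too large at $\omega$ and too small at $\omega'$, then it is larger at $\omega$ than at $\omega'$. So some unit of the class contains $\omega$ but not $\omega'$, and we transfer measure within that unit from the first place to the second. Transfers of total measure $O(|\eta|)$ restore the class. Redividing the sets within units changes a further $O(|\eta|)$. Summed over the classes, the expected scale of the changes is $O(R_0|\eta|)$.

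To form or dissolve a match, temporarily lower the guest's value to zero, change its unit, and raise the value again. At formation, the guest's value is at most that of the member that will close first, and that member's value later falls to zero. So both operations are covered by the variation of the two members during the match. □

Algorithm Cells places a server at the post of every cell outside $H_t$, and calls the cells in $H_t$ *vacant*.

*Proof of Theorem 5.1.* By Lemmas 5.7 and 5.8, there are at most $k$ servers. The cell of $p_t$ has $y_c=0$, so the request is served. The number of servers is at most $N$, so the expected rent is at most $2\,\mathbb EY$.

We claim that the post of a vacant cell of scale $R$ has a server within $O(R)$. This is clear if the cell is matched. Otherwise, pass to the cell given by Lemma 5.5, whose post is within $\Gamma R$. If its scale is at least $R$, it is adjacent to ours, and hence matched. Its scale is at most $\Gamma R$, so we are done. If its scale is smaller, repeat the argument. The distances form a geometric sum.

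Take the links of Lemma 5.6 for step $t$. Call a surviving cell *touched* if they connect its post to the post of a closed or new cell. Drawn as segments, the links cross the wall of every touched cell. So the touched cells have total scale at most the length of the links.

For each cell that is touched or belongs to $H_{t-1}\triangle H_t$, and each time in $\{t-1,t\}$ at which it is vacant, link its post to a nearest server of that time. The old and new configurations now satisfy the hypothesis of Lemma 2.1. The expected movement cost is therefore
$$O(\mathbb EW+\mathbb EU)=O(\log k)\,\mathbb EX.$$
All links join points already requested, so Lemma 3.1 applies. □

## 6 Lower Bound for Online Algorithms

We use the universal lower bound of [4]: in every metric space with more than $k$ points, the randomized competitive ratio of the ordinary $k$-server problem is $\Omega(\log k)$, even if an additive constant is allowed.

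**THEOREM 6.1.** *In every metric space with more than $k$ points, the randomized competitive ratio of the $k$-server problem with cloning and merging is $\Theta(\log k)$.*

*Proof.* The upper bound is Theorem 5.1. For the lower bound, choose $k+1$ points, and let $w_x$ be the distance from $x$ to the nearest other chosen point. Consider the ordinary $k$-server problem on these points with distances $w_x+w_y$. A configuration is described by its one unoccupied point, the *hole*.

Cloning servers can imitate a move of the hole from $x$ to $y$ at cost at most $w_x+w_y$. If one of the two points is a nearest neighbor of the other, move the server from $y$ to $x$. Otherwise merge it into a nearest neighbor of $y$, and then send a clone to $x$ from a nearest neighbor of $x$. So our offline cost is at most the ordinary offline cost plus a constant.

Conversely, take an online algorithm with cloning. The open balls of radius $w_x/2$ about the chosen points are disjoint, so one of them is always empty. Keep the hole at $x$ until $x$ is requested, and then move it to a point whose ball is empty at the end of that step. During each completed stay at $x$, apart from the first stay, the given algorithm moves at least $w_x/2$. The resulting ordinary algorithm thus pays at most four times as much, plus a constant. The bound of [4] now applies. □

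## 7 Free Deletion

Suppose now that a server may be deleted at no cost, provided another remains. The adversary can then leave servers behind at many scales without ever collecting them, and Theorem 4.1 fails.

**THEOREM 7.1.** *Let $2\le h\le k$. On the real line, with free deletion and no rent, every randomized online algorithm with at most $k$ servers has competitive ratio $\Omega(h^2/k)$ against offline solutions with at most $h$ servers. In particular, the ratio is $\Omega(k)$ when $h=k$.*

*Proof.* Put $m=h-1$, let $N$ be a large multiple of $8^m$, and start at 0. The *main requests* are $1,2,\dots,N$. For each $j=1,\dots,m$, divide $[0,N]$ into blocks of length $8^j$. The *zone* of a block is its first quarter. After the main request at the right end of a block, request a point $\xi$ chosen uniformly and independently from its zone. Blocks with the same right end are taken in a fixed order.

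Offline, one server sweeps the line. It leaves a clone at each $\xi$ as it passes, and deletes the clone after use. This costs $N$ and uses at most $m+1=h$ servers.

Call a block *open* from the service of the first main request beyond its midpoint until the service of its $\xi$. The zone of an open block of length $8^j$ lies between $8^j/4$ and $8^j$ behind the last main request. So blocks that are open together have disjoint zones.

Consider any of the $8^j/2$ main requests after which a given block is open. Let $\nu$ be the number of online servers in its zone at that moment. The point $\xi$ is independent of the history. Its expected distance to these servers and to the ends of the zone is at least $8^j/(16(\nu+1))$. The algorithm must move at least that far inside the zone before the block ceases to be open. Averaging over the $8^j/2$ moments, its expected movement in the zone while the block is open is at least the sum of $\mathbb E[1/(8(\nu+1))]$ over those moments.

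If $m_t$ blocks are open after main request $t$, their values $\nu$ sum to at most $k$. Hence
$$\sum\frac1{\nu+1}\ \ge\ \frac{m_t^2}{k+m_t}\ \ge\ \frac{m_t^2}{2k}.$$
The average of $m_t$ is $m/2$, so the expected online cost is at least $Nm^2/(64k)$. Letting $N$ grow removes any additive constant. □
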